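# Safe Learning without a Margin: A Fractal Set of Regret Exponents in Finite Games with Full Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that repeatedly plays a finite *tree-form* decision problem against a fixed stochastic environment, such as an opponent in a game. The environment is an unknown point of a known polytope. The agent sees only its own trajectory and must, with high probability, keep a single expected cost below a threshold in every round. One strategy is safe in every environment, but it need not be *strictly* safe. Bernasconi et al. (2022) showed that the regret is of order $\sqrt T$ with a safety margin and can be linear without one. We ask which rates lie in between. Every game has a minimax regret exponent in $[1/2,1]$. For games with *full support*, in which no environment rules out any signal, we prove that the closure of the set of exponents has *Hausdorff dimension one* and *Lebesgue measure zero*. The first claim follows from lower bounds, tight up to logarithms, for games built from orbits of the doubling map. The second follows by showing that this map constrains the hardest instances of every full-support game. Without full support, every rational number in $(1/2,7/12]$ is an exponent.

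## 1. Introduction

In *tree-form sequential decision making*, an agent alternates between taking actions and receiving signals until it collects a utility and a cost. The leading example is a player facing a fixed, unknown opponent in an extensive-form game. In the *hard-threshold* problem of Bernasconi et al. (2022), the agent must learn the best safe strategy while, with high probability, never using an unsafe one. They obtain regret of order $\sqrt T/\lambda$ when a known strategy is safe with margin $\lambda>0$. They also show that regret can be linear when there is no margin.

Their impossibility result concerns the worst game, whereas an agent usually knows which game it is playing. Zero margin is also a natural case: it arises when the threshold is the best cost that the agent can guarantee against all opponents. One might therefore hope for a short list of possible rates, like the four rates of finite partial monitoring. We show that no such list exists, and that the possible rates are nevertheless severely restricted.

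### 1.1. Original Contributions

We consider finite games with one constraint, a known polytope of environments, and a strategy that is safe in all of them. We first reduce the minimax regret to a problem about pairs of environments (Theorem 1). As a result, each game has a rational *exponent* $\alpha\in[1/2,1]$, where rates below $\sqrt T$ are counted as $1/2$. Let $\mathcal E$ be the set of exponents of games with full support. Our main result is the following.

> The closure of $\mathcal E$ has Hausdorff dimension one and Lebesgue measure zero.

For the dimension, we take any finite set $S\subset(0,1]$ that is closed under doubling modulo one. We construct a game with $2|S|+3$ actions whose exponent is $(1+\min S)/(2+\min S)$ (Theorem 2). For example, there is a nine-action game with minimax regret $\tilde\Theta(T^{10/17})$.

For the measure, we consider arbitrary trees with full support (Theorem 3). The result implies that every interval contains a subinterval that is free of exponents, however large the games are allowed to be. Finally, we show that full support cannot be dropped: with rare signals, every rational in $(1/2,7/12]$ occurs (Theorem 4).

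### 1.2. Related Works

The closest work is that of Bernasconi et al. (2022), which builds on the constrained opponent exploitation problem of Bernasconi-de-Luca et al. (2021). The dependence of $\sqrt T$ regret on a positive margin has been studied for bandits (Pacchiano et al., 2021), and Zuo & Stradi (2026) determine it up to logarithms for constrained MDPs. These bounds are vacuous at zero margin. Ganzfried & Sandholm (2015) and Guo (2026) require safety against worst-case opponents, while our constraint refers to the opponent actually faced.

Finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$, or $T$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019). Lattimore (2022) obtains every exponent in $[1/2,1]$ using infinitely many outcomes. He also obtains $4/7$ in a finite game under Rustichini's notion of regret. We know of no earlier class of learning problems whose exponents were shown to form a fractal.

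Several of our tools are borrowed. Theorem 1 is a constrained analogue of the Hellinger modulus of Donoho & Liu (1991) and the decision-estimation coefficient of Foster et al. (2021). Its algorithm combines optimism and pessimism, as Pacchiano et al. (2021) do. Semialgebraic asymptotics were used for games by Bewley & Kohlberg (1976), and our separation of scales resembles that of Blume et al. (1991). The numbers that are minimal in their doubling orbit are known to form a null set of dimension one (Urbański, 1986; Nilsson, 2009). Our contribution is the connection between this dynamics and regret, in both directions.

## 2. Preliminaries

We use the stochastic tree-form decision processes with costs of Bernasconi et al. (2022), with finitely many possible payoffs. A finite tree consists of decision nodes, observation nodes, and a set $\mathcal Z$ of terminal nodes. Random payoffs are represented by a final observation node, so each $z\in\mathcal Z$ carries a known utility $U(z)$ and cost $C(z)$. After shifting and scaling, these lie in $[-1,1]$ and the safety threshold is zero.

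**Strategy Representation.** Let $\Pi$ be the set of pure strategies and $\mathcal X=\operatorname{co}\Pi$ the sequence-form polytope (von Stengel, 1996). For $x\in\mathcal X$, let $x[z]$ be the product of the agent's action probabilities on the path to $z$. An *environment* is a vector $y$, where $y[z]$ is the product of the signal probabilities on that path. Play ends at $z$ with probability $x[z]y[z]$.

**Expected Utilities and Costs.** Define
$$u(x,y)=\sum_z x[z]y[z]U(z),\qquad c(x,y)=\sum_z x[z]y[z]C(z).$$
A strategy $x$ is *safe for* $y$ if $c(x,y)\le0$. Let $V(y)$ be the largest utility of such a strategy. The squared Hellinger distance
$$D(x;y,y')=\sum_z x[z]\big(\sqrt{y[z]}-\sqrt{y'[z]}\big)^2$$
is linear in $x$. The Cauchy–Schwarz inequality gives
$$|u(x,y)-u(x,y')|,\ |c(x,y)-c(x,y')|\le2\sqrt{D(x;y,y')}.\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ compare quantities asymptotically, up to positive constants that may depend on the game.

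## 3. Problem Formulation

A *game* is a tree together with a polytope $\mathcal Y$ of environments. Both are known to the agent, and we always assume the following.

**Assumption 1.** *Some $x^\diamond\in\mathcal X$ is safe for every $y\in\mathcal Y$.*

In opponent exploitation, $\mathcal Y$ is the convex hull of the environments induced by the opponent's pure strategies. Conversely, any $\mathcal Y$ arises from a finite two-player game in which the opponent secretly picks one of its vertices.

An unknown $y^\star\in\mathcal Y$ is fixed. In round $t\le T$, the agent selects $x_t$, draws a pure strategy $\pi_t$ with mean $x_t$, and observes the terminal node $z_t$. Its regret is
$$R_T=\sum_{t=1}^T\big(V(y^\star)-u(x_t,y^\star)\big).$$
Fix $\delta\in(0,1/2)$. The *minimax regret* $\mathfrak R_T$ is the infimum of the numbers $r$ for which some algorithm satisfies
$$\mathbb P_{y^\star}\{\text{all }x_t\text{ are safe for }y^\star\text{ and }R_T\le r\}\ge1-\delta\qquad\forall y^\star\in\mathcal Y.$$
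The *exponent* of the game is
$$\alpha=\lim_{T\to\infty}\frac{\log(\sqrt T+\mathfrak R_T)}{\log T}.$$

We impose the next assumption only where stated.

**Assumption 2 (full support).** *$y[z]>0$ for all $y\in\mathcal Y$ and $z\in\mathcal Z$.*

After impossible nodes are deleted, this holds whenever the opponent is known to play every action with at least some fixed positive probability. We write $\mathcal E$ for the set of exponents of games satisfying both assumptions.

## 4. Reduction to Two Environments

For real $T\ge1$, an *obstruction of size* $R\ge0$ consists of $y,y'\in\mathcal Y$ and $\mu\ge0$ such that
$$V(y)-u(\pi,y)+\mu\,c(\pi,y')\ \ge\ R\Big(\frac1T+D(\pi;y,y')\Big)\qquad\forall\pi\in\Pi.\tag{2}$$
By LP duality, such a $\mu$ exists exactly when every $x$ that is safe for $y'$ satisfies
$$V(y)-u(x,y)\ge R\big(1/T+D(x;y,y')\big).$$
Until the agent has excluded $y'$, it therefore pays regret under $y$ both for time and for information. Let $\Phi(T)\in[0,2T]$ be the supremum of the sizes of obstructions.

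**Theorem 1.** *In every game, with $L=\log(4|\mathcal Z|T/\delta)$,*
$$(1-2\delta)^2\,\Phi(T)\ \le\ \mathfrak R_T\ \le\ 17|\mathcal Z|L^2\big(\Phi(T)+1\big)+8L\sqrt{|\mathcal Z|T}.$$
*The exponent $\alpha$ exists, is rational, and does not depend on $\delta$. If $\alpha>1/2$, then $\Phi(T)\asymp T^\alpha$.*

All proofs are deferred to the Appendix. The multiplier $\mu$ is the price of a unit of cost, measured in regret. Large obstructions require a large price.

**Lemma 1.** *Every obstruction of size $R>0$ has $\mu\ge R/\sqrt T$.*

If $c(x^\diamond,\cdot)\le-\lambda<0$ on $\mathcal Y$, averaging (2) over $x^\diamond$ gives $\mu\le2/\lambda$, and hence $\Phi(T)\le2\sqrt T/\lambda$. Exponents above $1/2$ thus occur only at zero margin.

## 5. Lower Bounds from the Doubling Map

Define $f:(0,1]\to(0,1]$ by $f(i)=2i$ for $i\le1/2$ and $f(i)=2i-1$ for $i>1/2$. Let $S\subset(0,1]$ be finite and nonempty, with $f(S)\subseteq S$.

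### 5.1. The Game

The game $G_S$ has one decision node. Its environments are parametrized by the polytope
$$s,b_i\in[0,\tfrac14],\qquad r,a_i\in[-\tfrac14,\tfrac14],\qquad r\le s,\qquad r\le a_i\qquad(i\in S).$$
Each action returns a utility, a cost, and a side signal in $\{\pm1\}$, with the following means.

| Action | Utility | Cost | Side signal |
|---|---|---|---|
| wait | $0$ | $0$ | $s$ |
| concede | $-1/2$ | $-s$ | $0$ |
| attack | $r$ | $-r$ | $0$ |
| test $i$ | $0$ | $-a_i-b_i$ | $0$ |
| probe $i$, for $i\le1/2$ | $-b_{f(i)}$ | $0$ | $a_i$ |
| probe $i$, for $i>1/2$ | $0$ | $b_{f(i)}$ | $a_i$ |

An action with mean vector $m$ returns $o\in\{\pm1\}^3$ with probability $(1+\langle m,o\rangle)/8$. These probabilities are affine in the parameters and at least $1/32$. Waiting is always safe, so both assumptions hold. Moreover, $V(y)=\max\{r,0\}$.

### 5.2. Its Minimax Regret

**Theorem 2.** *Let $\beta=\min S$. The game $G_S$ has $\Phi(T)\asymp T^{(1+\beta)/(2+\beta)}$. Hence, for fixed $\delta\in(0,1/2)$,*
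$$T^{\frac{1+\beta}{2+\beta}}\ \lesssim\ \mathfrak R_T\ \lesssim\ T^{\frac{1+\beta}{2+\beta}}\log^2T.$$

Intuitively, the agent must separate an environment in which attacking pays from one in which attacking is unsafe. Suppose the two differ by $w_i$ in $a_i$. The tests force the price $b_i$ to be at most of order $w_i$. Probe $i$ then needs about $w_i^{-2}$ plays, each of which incurs regret $w_{f(i)}$ or $\mu w_{f(i)}$.

The hardest instance makes all probes cost the same total $R$. Writing $w_i=\mu^{h_i}/R$, this means $h_{f(i)}=2h_i$ or $h_{f(i)}=2h_i-1$. The gain $r$ is at most the smallest $w_i$, which explains the role of $\min S$.

The sets $\{1\}$, $\{\frac12,1\}$, $\{\frac37,\frac57,\frac67\}$, and $\{\frac13,\frac23\}$ give the exponents $\frac23$, $\frac35$, $\frac{10}{17}$, and $\frac47$. Letting $S$ vary gives the first half of our main result.

**Corollary 1.** *The closure of $\mathcal E$ has Hausdorff dimension one.*

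**The value of the opponent's private information.** With a positive margin, Bernasconi et al. (2022) found experimentally that their algorithm performs about as well as one that sees the opponent's private information. At zero margin, this information can change the rate. Suppose the opponent's vertex in $G_S$ is revealed after each round. The agent can then wait until a lower confidence bound on $r$ is positive and attack afterwards, for regret $O(\sqrt{T\log(T/\delta)})$.

## 6. Impossibility of Almost All Exponents

The set $\mathcal E$ is countable, but this alone would allow it to be dense. The next theorem rules out density in any interval.

**Theorem 3.** *The closure of $\mathcal E$, the set of exponents of full-support games, has Lebesgue measure zero.*

The proof records the scales of a nearly largest obstruction in a finite diagram. It then uses the fact that no perturbation of these scales can produce a larger exponent.

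**Definition 1.** A *diagram* is a finite set $H\subset\mathbb R$ with marked points $p,q,l\in H$, not necessarily distinct, such that $\beta:=p+q-l\in(0,2]$. Let $E=\max H$. The diagram has the following arcs between points of $H$:

- $h\to h+1$, of weight $1$;
- $h\to2h$ and $h\to2h-1$, of weight $2$, provided that $h\ge\beta/2$.

A function $\psi:H\to\mathbb R$ is *admissible* if it satisfies two conditions:

- (A1) $\psi(h')\ge w\,\psi(h)$ for every arc $h\to h'$ of weight $w$;
- (A2) $\psi(h)+\psi(h')\le\psi(p)+\psi(q)$ whenever $h+h'=p+q$.

The diagram is *critical of index* $N\ge1$ if $E=N\beta$ and every admissible $\psi$ satisfies
$$\psi(E)\ge N\big(\psi(p)+\psi(q)-\psi(l)\big).\tag{3}$$

**Lemma 2.** *Let a full-support game have exponent $\alpha>1/2$, and let $N=\alpha/(2\alpha-1)$. Then $2N$ is an integer, or there is a critical diagram of index $N$.*

Call $\beta>0$ *typical* if, for every integer $m\ge1$, the sequence $(2^jm\beta)_{j\ge0}$ is dense modulo one. Almost every number is typical, by Borel's normal number theorem.

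**Lemma 3.** *Every irrational limit of indices of critical diagrams equals $M+n/\beta$ for some integers $M,n$ and some $\beta>0$ that is not typical.*

The restriction $h\ge\beta/2$ in Definition 1 drives Lemma 3. Differences between environments below this scale cannot be detected in $T$ rounds. A typical doubling orbit eventually falls below it, and the obstruction can then be improved.

## 7. Games with Rare Signals

Without full support, the environment also controls the order of magnitude of a signal's variance. The regret of a probe then depends on two other scales, and the exponents become dense in an interval.

**Theorem 4.** *Every rational $\alpha\in(1/2,7/12]$ is the exponent of a game with one decision node that satisfies Assumption 1. In particular, Theorem 3 fails without Assumption 2.*

## 8. Conclusions and Future Works

Between the $\sqrt T$ guarantee and the impossibility result of Bernasconi et al. (2022) lie infinitely many rates, none of which can be improved beyond logarithms. Under full support, the closure of their exponents is a null set of full dimension.

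We have not given an explicit membership criterion for $\mathcal E$, and we do not claim that Theorem 2 lists all its elements. The complexity of computing the exponent of a given game is another natural question.

# Appendix

We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic property of $T$ is eventually true or eventually false.
- A semialgebraic function of $T$ is eventually zero or asymptotic to $kT^r$, with $k\ne0$ and $r\in\mathbb Q$.

The function $\Phi$ is semialgebraic. When $\alpha>1/2$, an *extremal family* is a semialgebraic choice, for large $T$, of an obstruction $(y,y',\mu)$ of size $R=\Phi(T)/2$. Along such a family, $R^2/T\to\infty$.

## A. Proofs Omitted from Section 4

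### Proof of Theorem 1

**Lower Bound.** Take an obstruction of size $R>0$. Suppose an algorithm achieves regret $\kappa R$ with $0\le\kappa<(1-2\delta)^2$. Write $D_t=D(x_t;y,y')$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}D_s\le\kappa$. Whether $\tau\ge t$ is determined before the feedback of round $t$.

Let $B$ be the event that some $x_t$ with $t\le\min\{\tau+1,T\}$ is unsafe for $y'$. Then $\mathbb P_{y'}(B)\le\delta$.

When the algorithm succeeds under $y$, every round has nonnegative regret. If $B$ fails as well, then (2) gives $R_T\ge R$ when $\tau=T$. When $\tau<T$, it gives $R_T\ge R\sum_{t\le\tau+1}D_t>\kappa R$. Both contradict success, so $\mathbb P_y(B)\ge1-\delta$.

The event $B$ depends only on the algorithm's internal randomness and on $(\pi_t,z_t)_{t\le\tau}$. The Hellinger affinity between the two laws of these data is
$$A=\mathbb E_y\prod_{t\le\tau}\sqrt{y'[z_t]/y[z_t]}.$$
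The $t$-th factor has conditional mean $1-D_t/2$. Dividing each factor by this mean yields a martingale of mean one. Since $\prod_{t\le\tau}(1-D_t/2)\ge1-\kappa/2$, we get $A\ge1-\kappa/2$. The total variation distance is then at most $\sqrt{1-A^2}\le\sqrt\kappa<1-2\delta$, a contradiction.

**The Algorithm.** Let $n_t(z)=\sum_{s<t}\pi_s[z]$. Let $\hat y_t[z]$ be the fraction of these $n_t(z)$ rounds that ended at $z$, or zero if there are none. Define the polytope and the bonus
$$\mathcal Y_t=\Big\{y\in\mathcal Y:\ n_t(z)\big(\sqrt{y[z]}-\sqrt{\hat y_t[z]}\big)^2\le L\ \ \forall z\Big\},\qquad B_t(x)=\sum_z\frac{4L\,x[z]}{\max\{1,n_t(z)\}}.$$
Then $D(x;y,y')\le B_t(x)$ for all $y,y'\in\mathcal Y_t$.

Set $R=\Phi(T)+1$. If $\mathcal Y_t$ is empty, play $x^\diamond$. Otherwise, let $y_t$ maximize $V$ on $\mathcal Y_t$. The maximum exists because the safe pairs $(x,y)$ form a compact set. Play a maximizer $x_t$ of $u(x,y_t)+RB_t(x)$ among the strategies that are safe for all of $\mathcal Y_t$.

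**Safety.** In the rounds with $\pi_s[z]=1$, the indicators of $z_s=z$ are independent Bernoulli variables of mean $y^\star[z]$. Apply the Chernoff bound, the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, and a union bound over $z$ and the sample size. Except with probability $2|\mathcal Z|Te^{-L}=\delta/2$, we have $y^\star\in\mathcal Y_t$ for all $t$. On this event, every $x_t$ is safe.

**Regret Bound.** Consider the polytope
$$\mathcal K=\{x\in\mathcal X:\ u(x,y_t)+RB_t(x)\ge V(y_t)-R/T\}.$$
There is no obstruction of size $R$. Thus, for each $y'\in\mathcal Y_t$, some element of $\mathcal K$ is safe for $y'$. By the minimax theorem, one element of $\mathcal K$ is safe for all of $\mathcal Y_t$, and so $x_t\in\mathcal K$. When $y^\star\in\mathcal Y_t$, optimism and (1) give
$$V(y^\star)-u(x_t,y^\star)\le R/T+RB_t(x_t)+2\sqrt{B_t(x_t)}.\tag{4}$$

Summing harmonic series gives $\sum_tB_t(\pi_t)\le4L|\mathcal Z|(2+\log T)\le4|\mathcal Z|L^2$. The variable $B_t(\pi_t)$ lies in $[0,4L|\mathcal Z|]$ and has conditional mean $B_t(x_t)$. Every $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/2$,
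$$\sum_tB_t(x_t)\le2\sum_tB_t(\pi_t)+8L|\mathcal Z|\log(2/\delta)\le16|\mathcal Z|L^2.$$
Summing (4) and applying Cauchy–Schwarz proves the upper bound.

Finally, $\Phi$ is eventually zero or asymptotic to a multiple of a rational power of $T$. This gives the claims about $\alpha$. ∎

### Proof of Lemma 1

Average (2) over an optimal safe strategy $x$ for $y$, and write $D=D(x;y,y')$. By (1),
$$2\mu\sqrt D\ge\mu\,c(x,y')\ge R(1/T+D)\ge2R\sqrt{D/T}.$$
The third expression is positive, so $D>0$, and we may divide by $2\sqrt D$. ∎

## B. Proofs Omitted from Section 5

### Proof of Theorem 2

For each action of $G_S$, $D$ is comparable to the squared Euclidean distance between its two mean vectors.

**Lower Bound.** Let $\epsilon\to0$, $\eta=\epsilon^{-1-\beta}$, and $w_i=\epsilon^{1+\beta-i}$. Then
$$\epsilon\le w_i\le\epsilon^\beta,\quad\text{and hence}\quad\eta w_i\le1/\epsilon.\tag{5}$$
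Put $w=\max_iw_i$ and $\mu=1/(2\epsilon)$. Both environments have $s=\epsilon$ and $b_i=w_i$. In $y$, let $r=\epsilon$ and $a_i=w_i$. In $y'$, let $r=-2w$ and $a_i=-2w_i$. Both lie in the polytope for small $\epsilon$. Direct substitution gives the following values.

| Action | Left side of (2) | $D$ |
|---|---|---|
| wait, concede | $\epsilon$ | $0$ |
| attack | $w/\epsilon$ | $O(w^2)$ |
| test $i$ | $\epsilon+w_i/(2\epsilon)$ | $O(w_i^2)$ |
| probe $i\le1/2$ | $\epsilon+w_{f(i)}=\epsilon+\eta w_i^2$ | $O(w_i^2)$ |
| probe $i>1/2$ | $\epsilon+w_{f(i)}/(2\epsilon)=\epsilon+\eta w_i^2/2$ | $O(w_i^2)$ |

By (5), every left side is $\gtrsim\epsilon+\eta D$. Thus $\Phi(\eta/\epsilon)\gtrsim\eta$, which is the claimed lower bound.

**Upper Bound.** Take an extremal family, and use primes for the parameters of $y'$. We apply (2) to each action in turn.

- *Wait* gives $r\ge R/T$, so $Rr\to\infty$. It also gives $(s-s')^2\lesssim r/R=o(r^2)$. Since $s\ge r$, eventually $s'\ge r/2$.
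- *Concede* gives $\mu s'\le1$, so $\mu\le2/r$.
- *Attack* gives $r'<0$ and $\mu|r'|\gtrsim R(r-r')^2\ge4Rr|r'|$, so $\mu\to\infty$.
- *Test* $i$ gives $a_i'+b_i'\le r/\mu\le r/2$.

Let $d_i=a_i-a_i'$. Since $a_i\ge r$, we obtain
$$d_i\ge r/2+b_i',\qquad r+\mu b_i'\le2d_i/r.\tag{6}$$

For $i>1/2$, probe $i$ and (6) give $Rd_i^2\lesssim d_{f(i)}/r$.

For $i\le1/2$, put $e=b_{f(i)}-b'_{f(i)}$. Probe $i$ gives $r+b'_{f(i)}+e\ge\kappa R(d_i^2+e^2)$ for a constant $\kappa>0$. Since $e-\kappa Re^2\le1/(4\kappa R)=o(r)$, it follows that $Rd_i^2\lesssim d_{f(i)}$.

In both cases, the numbers $t_i=Rd_ir^i$ satisfy $t_i^2\lesssim t_{f(i)}$. Their maximum is therefore bounded. Hence $Rr^{1+\beta}\le2t_\beta\lesssim1$. Together with $r\ge R/T$, this gives $R^{2+\beta}\lesssim T^{1+\beta}$. Theorem 1 yields the regret bounds. ∎

### Proof of Corollary 1

For $k\ge2$, let $\mathcal B_k$ consist of the numbers whose binary digits are $k$ zeros, a one, and then an arbitrary sequence of $k$-digit blocks that each end in one.

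On expansions with infinitely many ones, $f$ deletes the first digit. Every later point in the orbit of $\beta\in\mathcal B_k$ starts with fewer than $k$ zeros, and so exceeds $\beta$. If the blocks are eventually periodic, the orbit is a finite invariant set with minimum $\beta$. Such numbers are dense in $\mathcal B_k$.

By Theorem 2, $\overline{\mathcal E}$ contains the image of $\mathcal B_k$ under the bi-Lipschitz map $\beta\mapsto(1+\beta)/(2+\beta)$. The set $\mathcal B_k$ is an affine copy of the set of numbers whose digits in base $2^k$ are all odd. This self-similar set has dimension $\log2^{k-1}/\log2^k=1-1/k$ (Falconer, 1990). Let $k\to\infty$. ∎

## C. Proofs Omitted from Section 6

### Proof of Lemma 2

Take an extremal family, and define
$$g=\frac R{4T},\quad\eta=\frac R2,\quad v=V(y)-g,\quad d_\pi=v-u(\pi,y'),\quad c_\pi=c(\pi,y'),\quad D_\pi=D(\pi;y,y').$$
We have $2\sqrt{D_\pi}\le RD_\pi/2+2/R$, and eventually $2/R\le R/(2T)$. Thus (1) and (2) imply
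$$d_\pi+\mu c_\pi\ge g+\eta D_\pi\qquad\forall\pi\in\Pi.\tag{7}$$
By Lemma 1, $\mu\ge R/\sqrt T\to\infty$. By full support and compactness, uniformly over pairs of environments,
$$D(\pi;y_1,y_2)\asymp\sum_z\pi[z]\,(y_1[z]-y_2[z])^2.\tag{8}$$

**Case 1: some $\pi$ has $d_\pi<0$ and $|d_\pi|\gtrsim\mu c_\pi$.** We show that $2N$ is an integer.

For $\nu>0$, let $\Lambda(\nu)$ be the maximum of $c(\bar\pi,\bar y)$ over $\bar y\in\mathcal Y$ and pure maximizers $\bar\pi$ of $u(\cdot,\bar y)-\nu c(\cdot,\bar y)$. Comparison with $x^\diamond$ gives $\Lambda(\nu)\le2/\nu$.

For fixed $\bar\pi$, this maximization is a linear program in $\bar y$ whose coefficients are affine in $\nu$. By Cramer's rule, $\Lambda$ agrees at each $\nu$ with one of finitely many rational functions. Being semialgebraic, it eventually agrees with a single one.

Choose $\kappa\in(0,1)$ with $d_\pi+\kappa\mu c_\pi\le0$. Any pure maximizer $\bar\pi$ of $u(\cdot,y')-\kappa\mu c(\cdot,y')$ satisfies the same inequality. Subtracting it from (7) gives $\mu c_{\bar\pi}\ge g$. Hence $\Lambda(\kappa\mu)\ge g/\mu>0$, and so $\Lambda(\nu)\asymp\nu^{-n}$ for an integer $n\ge1$. It follows that
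$$R/T\lesssim\mu^{1-n}\le(R/\sqrt T)^{1-n},$$
which means that $\alpha\le(n+1)/(2n)$.

Conversely, let $\bar\pi,\bar y$ attain $\ell=\Lambda(\nu)$. Since $\ell\to0$ and $\Pi$ is finite, for large $\nu$ the strategy $\bar\pi$ is safe for some environment. Hoffman's (1952) bound says that the distance to the solution set of a fixed feasible linear system is at most a constant times the violation. So $\bar\pi$ is safe for some $\hat y\in\mathcal Y$ with $\|\hat y-\bar y\|\lesssim\ell$. For every pure strategy $\pi'$,
$$V(\hat y)-u(\pi',\hat y)+\nu c(\pi',\bar y)\ge u(\bar\pi,\bar y)-u(\pi',\bar y)+\nu c(\pi',\bar y)-O(\ell)\ge\nu\ell-O(\ell).$$
By (8), $D(\pi';\hat y,\bar y)\lesssim\ell^2$. Therefore $\Phi(\ell^{-2})\gtrsim\nu/\ell\asymp\ell^{-1-1/n}$. We conclude that $\alpha=(n+1)/(2n)$ and $2N=n+1$.

**Case 2: every $\pi$ with $d_\pi<0$ has $|d_\pi|=o(\mu c_\pi)$.** By (7), $d_\pi<0$ implies $c_\pi>0$, so semialgebraicity makes the two cases exhaustive. We construct a critical diagram in five steps.

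*Step 1: separating scales.* Define the *height* of a nonzero semialgebraic function $\phi$ of $T$ by
$$\operatorname{ht}(\phi)=\lim_{T\to\infty}\frac{\log(\eta|\phi|)}{\log\mu}.$$
Let $E=\operatorname{ht}(1)$ and $\beta_0=\operatorname{ht}(g)$. Since $\eta g=R^2/(8T)\le\mu^2$, we have $\beta_0\in(0,2]$ and $E=N\beta_0$.

There is an exact expansion
$$(y,y',v)=\sum_{h\in H}\theta_h(T)\,e_h,$$
in which $H$ is finite with maximum $E$, the vectors $e_h$ are constant, $\theta_E=1$, and each $\theta_h$ is positive and semialgebraic of height $h$.

To obtain it, first subtract the limit of this bounded curve. If the remainder is not eventually zero, subtract its orthogonal projection on its limiting direction, and repeat. The directions are mutually orthogonal, so the process stops. Each coefficient is of smaller order than the previous one, so the heights strictly decrease.

Every affine function of $(y,y',v)$ is now a linear form in the $\theta_h$, with its constant term attached to $\theta_E$. If the form is nonzero, its highest term determines its sign and its height.

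*Step 2: marking points.* The value $V(y)$ is attained in one of two ways. Either a pure strategy $\pi_1$ attains it, or a zero-cost mixture of $\pi_1,\pi_2$ with $c(\pi_1,y)<0<c(\pi_2,y)$ does. We may use the same pure strategies for all large $T$.

Hence $g=Q/F$ for a quadratic form $Q$ and a linear form $F>0$. In the pure case, take $Q=\theta_E\cdot(u(\pi_1,y)-v)$ and $F=\theta_E$. In the mixed case, take
$$Q=c(\pi_2,y)\big(u(\pi_1,y)-v\big)-c(\pi_1,y)\big(u(\pi_2,y)-v\big),\qquad F=c(\pi_2,y)-c(\pi_1,y).$$

Among the monomials $\theta_h\theta_{h'}$ with nonzero coefficient in $Q$, call *leading* those that maximize $h+h'$. Since $Q>0$, some leading monomial $\theta_p\theta_q$ has a positive coefficient. The other leading monomials involve neither $\theta_p$ nor $\theta_q$, because distinct unordered pairs with equal sums are disjoint.

Put $l=\operatorname{ht}(F)$ and $\beta=p+q-l$. Since $Q\lesssim\theta_p\theta_q$, we have $\beta\ge\beta_0$. Define arcs and admissibility as in Definition 1.

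*Step 3: moving the scales.* Let $\psi$ be admissible, and put $\tilde h=h+\epsilon\psi(h)$ for $h\in H$. The constant $\epsilon>0$ is small enough to preserve the order of $H$ and the finitely many strict inequalities used below. Let $\tilde\beta=\tilde p+\tilde q-\tilde l>0$. For $\nu\to\infty$, set
$$\tilde\eta=\nu^{\tilde E},\qquad\tilde g=\nu^{\tilde\beta}/\tilde\eta,\qquad\tilde\theta_h=k_h\nu^{\tilde h}/\tilde\eta,\qquad(\tilde y,\tilde y',\tilde v)=\sum_h\tilde\theta_he_h.$$
The positive constants $k_h$ share a common value outside $\{p,q\}$, and $k_p=k_q$ is a large multiple of that value. They are normalized so that $k_E=1$. A tilde on any other quantity denotes evaluation at the new point.

An affine function that vanishes on the old curve also vanishes on the new one. An affine function of height $h$ eventually keeps its sign and has magnitude $\asymp\nu^{\tilde h}/\tilde\eta$. In particular, $\tilde y,\tilde y'\in\mathcal Y$. The costs of $\pi_1,\pi_2$ also keep their signs, so $V(\tilde y)-\tilde v\ge\tilde Q/\tilde F$.

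By (A2), no leading monomial grows faster than $\tilde\theta_p\tilde\theta_q$. The other monomials remain of smaller order. The choice of the $k_h$ therefore gives $\tilde Q\gtrsim\tilde\theta_p\tilde\theta_q$, and
$$V(\tilde y)-\tilde v\gtrsim\tilde g.\tag{9}$$

*Step 4: checking each pure strategy.* If $c_\pi<0$, then (7) gives $d_\pi>0$ and $\operatorname{ht}(d_\pi)\ge\operatorname{ht}(c_\pi)+1$. This inequality survives the move, by the choice of $\epsilon$ if it is strict and by (A1) otherwise. Hence $\tilde d_\pi\gtrsim\nu|\tilde c_\pi|$.

If $d_\pi<0$, then $c_\pi>0$ and $\operatorname{ht}(d_\pi)<\operatorname{ht}(c_\pi)+1$. Hence $|\tilde d_\pi|=o(\nu\tilde c_\pi)$. For a small constant $\kappa>0$, every $\pi$ therefore satisfies
$$\tilde d_\pi+\kappa\nu\tilde c_\pi\gtrsim\tilde d_\pi^++\nu\tilde c_\pi^+,\tag{10}$$
where the superscript denotes the positive part.

Next we show that
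$$\tilde\eta\tilde D_\pi\lesssim\tilde g+\tilde d_\pi^++\nu\tilde c_\pi^+.\tag{11}$$
If $D_\pi=0$, then $\tilde D_\pi=0$. Otherwise, let $h$ be the largest height of a difference $y[z]-y'[z]$ with $\pi[z]=1$. By (8), $\eta D_\pi$ has height $2h$, and $\tilde\eta\tilde D_\pi\asymp\nu^{2\tilde h}/\tilde\eta$.

If $h<\beta/2$, the last quantity is $o(\tilde g)$. Suppose that $h\ge\beta/2$. By (7), either $d_\pi>0$ has height at least $2h$, or $c_\pi>0$ has height at least $2h-1$. Again the inequality survives, by the choice of $\epsilon$ or by (A1). This proves (11).

*Step 5: using optimality.* Combining (9)–(11) gives
$$V(\tilde y)-u(\pi,\tilde y')+\kappa\nu\,c(\pi,\tilde y')\gtrsim\tilde g+\tilde\eta\tilde D_\pi\qquad\forall\pi\in\Pi.$$
We may replace $u(\pi,\tilde y')$ by $u(\pi,\tilde y)$. Indeed, by (1) the error is at most
$$2\sqrt{\tilde D_\pi}\le\frac{\tilde g+\tilde\eta\tilde D_\pi}{\sqrt{\tilde\eta\tilde g}},$$
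and $\tilde\eta\tilde g\to\infty$. Hence $\Phi(\tilde\eta/\tilde g)\gtrsim\tilde\eta$.

By (9), $\tilde g$ is bounded, so $\tilde\eta/\tilde g\to\infty$. As $\Phi(T)\asymp T^\alpha$, we obtain $\tilde E\le\alpha(2\tilde E-\tilde\beta)$. Equivalently, $\tilde E\ge N\tilde\beta$.

For $\psi=0$, this says that $\beta\le\beta_0$. Thus $\beta=\beta_0\in(0,2]$ and $E=N\beta$. For general $\psi$, subtracting $E=N\beta$ and dividing by $\epsilon$ gives (3). ∎

### Proof of Lemma 3

Congruences are modulo one. The weight of a path is the product of the weights of its arcs. A path of weight $W$ from $o$ to $h$ implies $h\equiv Wo$. Let $W_o(h)$ be the least such weight, with $W_o(o)=1$, and with $W_o(h)=\infty$ if there is no path.

**Claim.** *Consider a critical diagram of index $N$. After possibly exchanging $p$ and $q$, we have $W_p(l)=1$ and $q\equiv\beta$. Moreover, $E\equiv M\beta$ for an integer $M$ with $1\le M\le N(N+2)$.*

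Let $K=N+2$. The function $\psi=-\min\{W_p,W_q,K\}$ satisfies (A1). It satisfies (A2) because it attains its maximum, $-1$, at both $p$ and $q$. By (3),
$$1\le|\psi(E)|\le N\big(2-|\psi(l)|\big).$$
This forces $|\psi(l)|=1$, and by symmetry we may assume that $W_p(l)=1$. Then $l\equiv p$ and $q\equiv\beta$. Also, $\min\{W_p(E),W_q(E)\}\le N$.

The claim follows if $W_q(E)\le N$. It also follows if $p\equiv m\beta$ for an integer $m$ with $1\le m\le K$. Suppose that neither holds, and take $\psi=-\min\{W_q,K\}$. This function satisfies (A1), with $\psi(q)=-1$ and $\psi(p)=\psi(l)=-K$.

A pair $h,h'$ violating (A2) would have $W_q(h)+W_q(h')<K+1$ and
$$p\equiv\big(W_q(h)+W_q(h')-1\big)\beta,$$
which we have excluded. So $\psi$ is admissible, and (3) gives $W_q(E)\le N$. This contradiction proves the claim.

**Passing to the Limit.** Take critical diagrams with parameters $\beta_i$ and indices $N_i\to N_\infty\notin\mathbb Q$. By the claim, $N_i=M+n/\beta_i$, where $M$ and $n=(N_i-M)\beta_i$ are bounded integers. Pass to a subsequence on which they are constant. Then $n\ne0$, and $\beta_i$ converges to the irrational number $\beta_\infty=n/(N_\infty-M)\in(0,2]$.

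Suppose that $\beta_\infty$ is typical. We will show that $N_i$ is an integer along a subsequence, which is impossible. For each fixed integer $m\ge1$, two facts hold for all large $i$:

1. $m\beta_i\not\equiv0$.
2. Paths that start at a point congruent to $m\beta_i$ have weight bounded independently of $i$.

The first holds because $\beta_\infty$ is irrational. For the second, choose $j$ such that $2^jm\beta_\infty$ has fractional part $\xi\in(0,\beta_\infty/2)$. For large $i$, the fractional part of $2^jm\beta_i$ lies in $(\xi/2,\beta_i/2)$.

If a path has a $(j+1)$-th arc of weight two, this arc starts at a point $h\ge\beta_i/2$ with that fractional part. Hence $h\ge1+\xi/2$. From there on, no arc decreases $h-1$, and each arc of weight two at least doubles it. All points are at most $N_i\beta_i$, which is bounded. This proves the second fact.

**Two Opposite Perturbations.** After passing to a further subsequence, one of the following holds:

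- (a) $p\equiv m_0\beta_i$ for a fixed integer $m_0\ge1$;
- (b) for each fixed integer $m\ge1$, eventually $p\not\equiv m\beta_i$.

Let $A$ be the set of points reachable from $p$ or $q$ in case (a), and from $q$ in case (b). By the second fact, each $h\in A$ satisfies $h\equiv m(h)\beta_i$ for an integer $m(h)\in[1,\bar m]$, where $\bar m$ does not depend on $i$.

By the first fact, for large $i$ this integer is unique and is multiplied by $w$ along each arc of weight $w$. For the same reason, two pairs in $A$ with equal sums have equal sums of $m$. Note that $m(q)=1$.

Fix $K=3\bar m$ and a sign $\sigma\in\{\pm1\}$. Set $\psi(h)=\sigma m(h)$ on $A$. Arcs that start in $A$ remain in $A$ and satisfy (A1) with equality.

*In case (a),* set $\psi=-K$ outside $A$. This is the least value of $\psi$ and it is negative, so (A1) holds. Condition (A2) is an equality for pairs within $A$. Any other pair has value at most $-K+\bar m\le\psi(p)+\psi(q)$.

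*In case (b),* let $A'=\{h\in H:h\equiv p\}$, which is eventually disjoint from $A$. Set $\psi=-K$ on $A'$ and $\psi=-2K$ outside $A\cup A'$. Arcs of weight one preserve $A'$, and $\psi\ge-2K$ everywhere, so (A1) holds.

To check (A2) in case (b), let $h+h'=p+q$, and note that $\psi(p)+\psi(q)=-K+\sigma$.

- If one point lies outside $A\cup A'$, the pair has value at most $-2K+\bar m\le-K-1$.
- The points cannot both lie in $A$, since then $p\equiv(m(h)+m(h')-1)\beta_i$.
- In the remaining case, say $h\in A'$, so that $h'\equiv\beta_i$. By (b), $h'\notin A'$. Thus $h'\in A$ with $m(h')=1$, and equality holds.

In both cases, $\psi$ is admissible and $\psi(l)=\psi(p)$. Inequality (3) becomes $\psi(E)\ge\sigma N_i$. For $\sigma=1$, it forces $E\in A$ and $m(E)\ge N_i$. For $\sigma=-1$, it gives $m(E)\le N_i$. Thus $N_i=m(E)$ is an integer. ∎

### Proof of Theorem 3

Let $\alpha\in\overline{\mathcal E}$ exceed $1/2$, and suppose that $N=\alpha/(2\alpha-1)$ is irrational. Games with exponents converging to $\alpha$ have values $N_i\to N$, and eventually $2N_i\notin\mathbb Z$. By Lemmas 2 and 3, $N=M+n/\beta$ for some integers $M,n$ and some $\beta$ that is not typical.

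These values of $N$ form a countable union of smooth images of a null set. Together with the rationals, they are still a null set. So is their image under $N\mapsto N/(2N-1)$, which contains $\overline{\mathcal E}\setminus\{1/2\}$. ∎

## D. Proof Omitted from Section 7

### Proof of Theorem 4

Write $\alpha=(1+\beta)/(2+\beta)$ and $\beta=1/(1+\tau)$, so that $\tau\ge3/2$ is rational. Choose a positive even integer $m$ with $m\tau\in\mathbb Z$, and let
$$S=\{0,\tfrac12\}\cup\big(\tfrac1m\mathbb Z\cap[1,\tau]\big).$$
To each positive $i\in S$, assign the pair
$$(j,k)=\begin{cases}(2i-1,\ 0)&\text{if }i<5/4,\\(2i-\frac32,\ \frac12)&\text{if }5/4\le i<3/2,\\(i-\frac12,\ i-\frac12)&\text{if }i\ge3/2.\end{cases}$$
Then $j,k\in S$, $j+k=2i-1$, and $k<i$.

**The Game.** Keep the parameters of Section 5.1 and the actions wait, concede, attack, and test $i$. Probe $0$ has mean vector $(0,b_0,a_0)$, realized as before. For each $i>0$, add the constraint $|a_i|\le4b_k$ to the polytope. Probe $i$ has zero utility and five outcomes:

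- two *rare* outcomes of zero cost, with probabilities $(4b_k\pm a_i)/8$;
- outcomes of cost $\pm1$, with probabilities $1/4\pm b_j/2$;
- one more outcome of zero cost, with probability $1/2-b_k$.

Its expected cost is $b_j$. We still have $V(y)=\max\{r,0\}$.

**Lower Bound.** Use $y,y',\mu,\eta$ from the proof of Theorem 2, now with $w_i=\epsilon^{\beta(1+i)}$. Since $w_i\le w_k$, the new constraints hold. Condition (5) holds too, and it handles probe $0$ and all actions other than probes.

For probe $i>0$, only the rare probabilities change, and they are of order $w_k$. Hence
$$\eta D\lesssim\eta w_i^2/w_k=w_j/\epsilon.$$
The left side of (2) is $\epsilon+w_j/(2\epsilon)$. As before, $\Phi(T)\gtrsim T^\alpha$.

**Upper Bound.** Take an extremal family. The derivation of (6) did not use probes, so it remains valid, as do $r\ge R/T$ and $B:=Rr\to\infty$. Probe $0$ gives $Bd_0\lesssim1$.

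For $i>0$, one rare probability changes by some $\Delta\ge d_i/8$. Under $y'$, that probability is at most $b_k'\le d_k$. Its contribution to $D$ is therefore at least
$$\frac{\Delta^2}{2(2d_k+\Delta)}\gtrsim\frac{d_i^2}{d_k+d_i}.$$
By (2) and (6), $Bd_i^2\lesssim d_j(d_k+d_i)$. The semialgebraic functions $t_i=d_iB^{1+i}$ thus satisfy
$$t_0\lesssim1,\qquad t_i^2\lesssim t_j\big(t_k+t_iB^{k-i}\big)\quad(i>0).$$

Suppose that $t=\max_it_i$ is unbounded, and take the smallest $i$ with $t_i\asymp t$. Then $i>0$, $t_k=o(t)$, and $B^{k-i}\to0$. The last inequality gives $t^2=o(t^2)$, a contradiction.

Hence $r\le2d_\tau\lesssim B^{-1/\beta}$, that is, $Rr^{1+\beta}\lesssim1$. With $r\ge R/T$, we conclude that $\Phi(T)\lesssim T^\alpha$. Theorem 1 completes the proof. ∎
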